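\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\tW}{\widetilde W}
\newcommand{\GL}{G_{\mathrm{LQR}}}
\newcommand{\GP}{G_{\mathrm P}}
\newcommand{\GR}{G_{\mathrm R}}

\title{Aggressiveness in the money: sharp limits for manipulation-proof execution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Quadratic Regulator (LQR) strategy of Clinet, Perreton and Reydellet
exploits mean reversion by trading faster when the price is favorable. We show
that this feedback can offer unbounded round-trip profits to a third party who
does not know the side of the order, and we determine how much of the gain a
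manipulation-proof algorithm can keep. We work in continuous time, with volatility
$\sigma$, constant linear permanent and temporary impacts $\mu$ and $\eta$, a hard
deadline $T$, and a third party who may unwind after $T$. Algorithms observe only
prices, but may be nonlinear, randomized or constrained. Suppose that the slippage
is measured against a running average of an Almgren--Chriss price, and reverts at
a continuous nonincreasing rate $\kappa_t=O(1/t)$. Then no manipulation-proof
algorithm beats the best deterministic schedule by more than
$\sigma^2\mu^{-2}\int_0^T\min(\eta\kappa_t,\mu/2)\,dt$. This bound is
asymptotically attained as $\mu\to\infty$, while the gain of the LQR is of order
$1/\mu$. For constant $\kappa$ we find the exact long-horizon gain rate at all
values of the parameters. If instead the price itself reverts at a constant rate,
the share of the LQR gain that can be kept as $\mu\to\infty$ is
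$\frac83\kappa T+O((\kappa T)^2)$ for small $\kappa T$.
\end{abstract}

\section{Introduction}

Optimal execution began with the models of Bertsimas and Lo \cite{BL} and of
Almgren and Chriss \cite{AC}. Much later work has studied strategies that react to
prices or signals, and what they gain over a fixed schedule (see e.g.\
\cite{GS,LN,BBDN}). Clinet, Perreton and Reydellet \cite{CPR} let the slippage of
the price from a benchmark be mean-reverting. Their LQR strategy is
\emph{aggressive in the money}: a buyer slows down when the price rises, and
catches up before the deadline. They add a Model Predictive Control (MPC) version
that never trades against the order. Following Huberman and Stanzl \cite{HS}, they
choose a permanent impact that is linear in the traded quantity, so as to exclude
price manipulation.

The theory of manipulation-free impact \cite{HS,Gat,ASS,FSU,PLE} concerns a trader
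who is alone in the market. Once a reactive algorithm is running, its reaction
becomes part of the impact that everybody else faces. It has long been known that
a speculator can profit from traders who respond to past prices. Hart \cite{Hart}
characterized this in a stationary market, and Jarrow \cite{Jar} related
manipulation to the path dependence of prices. Ohashi \cite{Oha} studied positive
feedback traders, and Nicolai and Risteska \cite{NR} price-based risk constraints.
These works are the closest to ours, and they take the feedback rule as given. In
the literature on predatory trading \cite{BP,CLV,SS,MPV}, the predator knows the
order or learns it from prices, and even a fixed schedule is exposed.

Our main goal is to find how far the strategies of \cite{CPR} can be improved if
the market is to remain free of manipulation while they run. We ask only that a
round trip, fixed in advance and with its direction decided by a coin toss, should
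not make money on average. We call an algorithm with this property \emph{immune}.
Throughout, time is continuous, impact coefficients are constant, the order must
be complete at time $T$, the algorithm observes only prices, and the round trip
may end after $T$.

Every deterministic schedule is immune. The LQR is not, once the permanent impact
$\mu$ is large, whatever its urgency and its constant mean-reversion rate. We then
prove a lower bound on the cost of \emph{every} immune algorithm. For the
running-average benchmarks described below, the best immune gain is of order
$\mu^{-2}$ against an exponential moving average and $\mu^{-2}\log\mu$ against the
running VWAP, and we identify both constants. The LQR gain is of order $\mu^{-1}$.
In this limit, no change of design recovers a positive fraction of it. To our
knowledge, no bound on the performance of all such algorithms was known.

The proof rests on one observation. Project the algorithm on the linear
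functionals of the price noise. The same projection governs what the algorithm
earns from mean reversion and what a small manipulator earns from the algorithm.
The first is at most the gross revenue of a suitable Gaussian manipulator, and
immunity forces this revenue to be below his trading costs.

Our second goal is to go beyond large $\mu$. For an exponential moving average, we
compute the best immune gain per unit of time over long horizons, for all
parameters, and the exact level of urgency at which immunity becomes free. We also
treat the case where the price itself reverts. There the bound is sharp for large
$\mu$ and weak mean reversion.

Section~2 sets up the model. Section~3 constructs the manipulations
(Theorem~\ref{thmPump} and Proposition~\ref{propMPC}). Section~4 contains the main
bound (Theorem~\ref{thmMain}), Section~5 the long-horizon solution
(Theorem~\ref{thmLong}), and Section~6 the reverting price (Theorem~\ref{thmRes}).
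Section~7 concludes, and the appendix contains the proofs.

\section{Model}

\subsection*{Costs and gains}

We use the continuous model of \cite[Section 6]{CPR} for a buying order, with flat
volumes, no trend and hard completion. Quantities are in shares and prices in
currency. A constant spread would add a constant to the cost in \cite{CPR}, and we
omit it. Fix $T,Q,\sigma,\mu,\eta>0$ and an urgency $\beta\ge0$. We always assume
that
\begin{equation}\tag{K}
\kappa:(0,T]\to(0,\infty)\text{ is continuous and nonincreasing, and }
a:=\sup_t\,t\kappa_t<\infty .
\end{equation}
This covers constant rates and the rate $1/t$. Put
$\varrho(t,s)=\exp(-\int_s^t\kappa_u\,du)$. For a trading speed $x$, the
outstanding quantity and the slippage are
\[
q_t=Q-\int_0^tx_s\,ds,\qquad
p_t=\int_0^t\varrho(t,s)\,(\mu x_s\,ds+\sigma\,dW_s),
\]
where $W$ is a Brownian motion. Thus $dp=-\kappa p\,dt+\mu x\,dt+\sigma\,dW$.

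An \emph{algorithm} is a progressively measurable rule
$x_t=x_t(W_{\cdot\wedge t},U)$, where $U$ is an independent random seed, such that
$\E\int_0^Tx_t^2\,dt<\infty$ and $q_T=0$ almost surely. We set $x=q=0$ after $T$.
Its cost and its \emph{gain} are
\[
C(x)=\E\int_0^T\big(p_tx_t+\eta x_t^2+\beta q_t^2\big)\,dt,\qquad
G(x)=C(x^{\det})-C(x),
\]
where $x^{\det}$ is the best deterministic schedule. The \emph{LQR} is the
minimizer of $C$ over all algorithms, and $\GL$ is its gain.

\subsection*{Price dynamics}

We now add a third party who trades at speed $z$, with position $Z_t=\int_0^tz$.
He trades at the price $S$ and not at the slippage $p=S-\mathfrak S$, so we must
specify $S$ and the benchmark $\mathfrak S$. Three settings correspond to the uses
made of $\kappa$ in \cite{CPR}.

\begin{itemize}
\item[(P)] \emph{Permanent impact and a moving benchmark.} Here
$dS=\mu(x+z)\,dt+\sigma\,dW$ and $d\mathfrak S=\kappa_t(S-\mathfrak S)\,dt$, with
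$\mathfrak S_0=S_0$. A constant $\kappa$ gives an exponential moving average. The
rate $1/t$ gives $\mathfrak S_t=t^{-1}\int_0^tS$, the running VWAP with flat
volumes.
\item[(R)] \emph{Reverting price.} Here $\kappa$ is constant, $\mathfrak S=S_0$,
and $dS=-\kappa(S-S_0)\,dt+\mu(x+z)\,dt+\sigma\,dW$ for all $t\ge0$.
\item[(F)] \emph{Fictive mean reversion.} The price is as in (P) and
$\mathfrak S=S_0$, but the LQR feedback is computed with a constant tuning
parameter $\kappa>0$.
\end{itemize}

When $z=0$, the slippage in (P) and (R) follows exactly the dynamics above. Gains
are always evaluated with $z=0$. The algorithm sees the price and its own trades,
but not $z$. In the presence of the third party, its rule is therefore applied to
$\tW=W+\mu Z/\sigma$ in place of $W$.

\subsection*{Round trips}

A \emph{round trip} is a deterministic $z\in L^2(0,\infty)$ with bounded support
and $\int z=0$. As in \cite{SS}, it may end after the deadline. The third party
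pays his own temporary impact. His expected profit and its symmetrized version are
\[
\Pi(z)=-\E\int_0^\infty(S_t+\eta z_t)z_t\,dt,\qquad
\bar\Pi(z)=\tfrac12\big(\Pi(z)+\Pi(-z)\big).
\]
Thus $\bar\Pi(z)$ is the profit when the direction is chosen by a fair coin, which
removes any profit from knowing the side of the order. Uninformed manipulation
with a random direction also appears in \cite{KS}.

An algorithm is \emph{immune} if $\bar\Pi(z)\le0$ for every round trip, and
\emph{manipulable} otherwise. We write $\GP$ and $\GR$ for the supremum of $G$
over the algorithms that are immune in (P) and in (R).

\subsection*{The response kernel}

For any algorithm, write
\begin{equation}\label{eqProj}
q_t=\E q_t+\sigma\int_0^tN(t,s)\,dW_s+q_t^\perp ,
\end{equation}
where $q_t^\perp$ is orthogonal to the constants and to all Wiener integrals. We
call $N$ the \emph{kernel} of the algorithm. It is the average number of shares
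held back at time $t$ per unit rise of the price at time $s$. The algorithm is
\emph{affine} if $q^\perp=0$. We set $(Nz)_t=\int_0^tN(t,s)z_s\,ds$ for $t\le T$
and $(Nz)_t=0$ afterwards. Norms and inner products are those of $L^2$.

Let $\mathcal N$ be the space of kernels on $\Delta=\{0<s<t<T\}$ such that
$N(\cdot,s)\in H_0^1(s,T)$ for almost every $s$ and $\partial_tN\in L^2(\Delta)$.
For $n\in H^1(s,T)$, put $y_t=\int_s^t\varrho(t,u)n'(u)\,du$ and
\[
\Q_s(n)=\int_s^T\big(\mu n'y+\eta n'^2+\beta n^2\big)\,dt,\qquad
g_s(n)=\int_s^T\kappa_t\varrho(t,s)n(t)\,dt-\Q_s(n).
\]
Since $n'=y'+\kappa y$, we have $\int n'y=y_T^2/2+\int\kappa y^2\ge0$. Hence
$\Q_s(n)\ge\eta\|n'\|^2$.

\begin{lemma}\label{lemGain}
The kernel of every algorithm belongs to $\mathcal N$, and
\[
G(x)\le\sigma^2\int_0^Tg_s\big(N(\cdot,s)\big)\,ds .
\]
For each $N\in\mathcal N$, equality holds for the affine algorithm with kernel $N$
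and mean speed $x^{\det}$. The LQR is of this form, and its kernel $N^*(\cdot,s)$
maximizes $g_s$ over $H_0^1(s,T)$.
\end{lemma}

For the rest of the paper, put $c=\eta/\mu^2$. When $\kappa$ is constant, put
$\omega=\sqrt{\kappa^2+\kappa\mu/\eta}$.

\begin{lemma}\label{lemCrit}
If an algorithm is immune in (P), then
\begin{equation}\label{eqCritP}
\langle z,Nz\rangle\le c\|z\|^2\qquad\text{for all }z\in L^2(0,T).
\end{equation}
If it is immune in (R), then for all $\psi\in H^1(0,\infty)$
\begin{equation}\label{eqCritR}
\mu^2\langle\psi',N(\psi'-\kappa\psi)\rangle\le
\eta\int_0^\infty(\psi'^2+\omega^2\psi^2)\,dt
+\Big(\frac\mu2+\eta\kappa\Big)\psi_0^2 .
\end{equation}
For affine algorithms, both conditions are also sufficient.
\end{lemma}

For affine algorithms, these are positivity conditions of the kind found in
\cite{Hart,Gat,ASS}. What matters below is that they are necessary for all
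algorithms. For example, $z=1$ in \eqref{eqCritP} gives
$\int_0^T\mathrm{Cov}(q_t,\sigma W_t)\,dt\le\eta\sigma^2T/\mu^2$. This caps the
aggressiveness of an immune algorithm in the Almgren--Chriss market, whatever its
benchmark.

\section{Manipulating the LQR and the MPC}

All limits $\mu\to\infty$ are taken with the other parameters fixed. We first
record how the LQR behaves in this limit. Put $\ell_s=(2+\int_s^T\kappa)^{-1}$.

\begin{lemma}\label{lemLQR}
As $\mu\to\infty$, $\mu\GL\to\sigma^2\int_0^T(\frac12-\ell_s)\,ds>0$. If $\kappa$
is constant, then $\mu N^*$ converges in $L^2(\Delta)$ to
$M_\infty(t,s)=1-\ell_s\,(1+\kappa(t-s))$.
\end{lemma}

The limiting response has the shape found by Obizhaeva and Wang \cite{OW}: two
blocks with a constant speed between them. Near the deadline, $M_\infty$ is close
to $1/2$. The LQR thus offsets half of any late purchase by somebody else, and has
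to buy these shares back at $T$.

\begin{theorem}\label{thmPump} (Manipulation of the LQR)
Let $\kappa$ be constant. Against the LQR, in each of the settings (P), (R) and
(F), we have $\bar\Pi(\lambda z)=\lambda^2\bar\Pi(z)$.
\begin{itemize}
\item[(a)] Let $z^\eps=\eps^{-1}(\mathbf 1_{[T-\eps,T]}-\mathbf 1_{(T,T+\eps]})$.
In each setting, for every $\beta\ge0$,
\[
\lim_{\eps\to0}\ \lim_{\mu\to\infty}\ \frac{\bar\Pi(z^\eps)}{\mu}=\frac14 .
\]
\item[(b)] In (P) with $\beta=0$, the LQR is manipulable whenever
\[
T\ge\frac4\omega+\frac{8\eta(\mu+\kappa\eta)}{\mu^2}.
\]
It suffices to trade at constant speed on $[0,T]$ and to unwind slowly.
\end{itemize}
\end{theorem}

The profit is quadratic in the size of the round trip. When positive, it is
therefore unbounded, even if the third party also pays a spread. Part (b) applies
to every $\mu>0$ if the order lasts long enough.

Positivity constraints do not restore immunity. Let $x^*$ be the speed of the LQR,
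and call $(\E[x^*_u\mid W_{\cdot\wedge t}])_{t\le u\le T}$ its \emph{plan} at time
$t$. A \emph{buy-only correction} is an algorithm with $x\ge0$ that follows the
LQR for as long as all its plans have been strictly positive. The MPC of
\cite{CPR} is defined in discrete time. It has the corresponding property, because
an unconstrained optimum that is feasible is also the constrained optimum. We use
only this property.

\begin{proposition}\label{propMPC}
Let $\kappa$ be constant and $\beta=0$. If the LQR is manipulable in (P), or in
(R), then for all sufficiently large $Q$ every buy-only correction is manipulable
in the same setting.
\end{proposition}

\section{A ceiling on the gain of immune algorithms}

\subsection*{The main bound}

One could hope to repair the LQR by changing its behavior near the deadline, by
randomizing it, or by letting it detect manipulation. The next theorem limits all
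such repairs.

\begin{theorem}\label{thmMain} (Sharp bound)
Under (K), every algorithm that is immune in (P) satisfies
\[
C(x)\ \ge\ C(x^{\det})-\bar G,\qquad
\bar G=\frac{\sigma^2}{\mu^2}\int_0^T\min\Big(\eta\kappa_t,\frac\mu2\Big)\,dt .
\]
Moreover $\GP/\bar G\to1$ as $\mu\to\infty$, and affine algorithms achieve this
limit.
\end{theorem}

Three comments are in order.

\begin{itemize}
\item For constant $\kappa$ we get $\GP\le\sigma^2\eta\kappa T/\mu^2$, with
asymptotic equality. By Lemma~\ref{lemLQR}, the best immune algorithms keep a
share of order $1/\mu$ of the LQR gain.
\item The bound tends to zero with $\eta$, although the LQR gain does not. An
immune algorithm is protected only by the trading costs of the manipulator, and
its gain is limited by these costs.
\item The bound uses a weak notion of immunity, but it is approached by algorithms
with a stronger property. Multiply the kernel of an immune affine algorithm with
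mean speed $x^{\det}$ by $1-\delta$. By concavity, at least the share $1-\delta$
of its gain remains. Let $q^0$ be its outstanding quantity when $z=0$, and let $z$
be any adapted, square-integrable round trip on a bounded horizon. The profit is
$\E[\mu\langle z,q^0\rangle+\mu^2\langle z,Nz\rangle-\eta\|z\|^2]
\le\E\|q^0\|^2/(4\delta c)$. So even a fully informed predator has bounded profit.
\end{itemize}

Like the LQR, affine algorithms may sell during a buying order. For large orders
this is not needed. Let $\GP^+$ be the supremum of $G$ over the algorithms that
are immune in (P) and satisfy $x\ge0$.

\begin{proposition}\label{propPlus}
If $\kappa$ is constant and $\beta=0$, then
$\lim_{\mu\to\infty}\liminf_{Q\to\infty}\GP^+/\bar G=1$.
\end{proposition}

\subsection*{The running VWAP}

It is observed in \cite[Section 3]{CPR} that the slippage from the running VWAP
reverts even when the price does not. The gain is then an outperformance of the
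benchmark and not a cash profit. Theorem~\ref{thmMain} shows how much of it can be
had safely.

\begin{corollary}\label{corVWAP}
Let $\kappa_t=1/t$. If $\mu T\ge2\eta$, then
\[
\GP\le\frac{\sigma^2\eta}{\mu^2}\Big(1+\log\frac{\mu T}{2\eta}\Big).
\]
As $\mu\to\infty$, $\GP\sim\sigma^2\eta\mu^{-2}\log(\mu T/\eta)$.
\end{corollary}

\section{The long-horizon limit}

In this section $\kappa$ is constant, the setting is (P), and $\mu,\eta,\beta$ are
arbitrary. For a function of the frequency $\nu$, write
$[f]=\frac1\pi\int_{\mathbb R}f(\nu)\,d\nu$. For $\nu\ne0$ define
\[
\Lambda(\nu)=\frac{\kappa^2}{\kappa^2+\nu^2},\qquad
w(\nu)=\eta\nu^2+\beta+\kappa\mu\big(1-\Lambda(\nu)\big),\qquad
f_{A,B}=\min\Big(c,\frac{A\Lambda-B}{2w}\Big).
\]

\begin{theorem}\label{thmLong} (Exact long-horizon gain)
There are constants $0<B<A<1$ such that $f=f_{A,B}$ satisfies $[f]=0$ and
$A+\mu[\Lambda f]=1$. Put
\[
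\Gamma=[\Lambda f]-\frac\mu2[\Lambda f]^2-[wf^2].
\]
Then $\GP\le\sigma^2\Gamma T$ for every $T$, and $\GP/T\to\sigma^2\Gamma$ as
$T\to\infty$.
\end{theorem}

The optimal stationary response to a shock, at lag $t$, is $[f\cos(\nu t)]$. Its
spectrum has a water-filling form: it is cut off at the level $c$, where a
periodic manipulator breaks even. To compare with the LQR, put
\[
\gamma=\sqrt{\beta/\eta},\qquad
\Omega=\sqrt{(\kappa+\gamma)^2+\kappa\mu/\eta},\qquad
\Theta=\kappa+\gamma+\Omega .
\]

\begin{corollary}\label{corFree}
As $T\to\infty$, $\GL/T\to\sigma^2\Gamma_0$ with
$\Gamma_0=\kappa/(2\eta\Theta^2)$. We have $\Gamma=\Gamma_0$ if and only if
\[
\mu^2\le\eta^2\gamma\,\Theta .
\]
Otherwise $\Gamma<\Gamma_0$, and the LQR is manipulable for all large $T$.
\end{corollary}

Without urgency, immunity therefore always costs a fixed share of the long-horizon
gain. Since $\Gamma\le c\kappa$, for $\beta=0$ we also have
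\[
\frac{\Gamma}{\Gamma_0}\le\frac{2}{\big(\sqrt{1+\mu/(\kappa\eta)}-1\big)^2}.
\]
For instance, take $\beta=0$ and $\mu=8\kappa\eta$. By Theorem~\ref{thmPump}(b),
the LQR is manipulable once $\kappa T\ge2.5$. By the last display, no immune
algorithm keeps more than half of its long-horizon gain.

\section{Immunity with a reverting price}

In (R), the impact of the manipulator decays, so his round trips are costly even
without temporary impact. An immune algorithm can then gain an amount of order
$1/\mu$. The loss is still severe when mean reversion is weak.

\begin{theorem}\label{thmRes} (Reverting price)
Let $\kappa$ be constant. For all values of the parameters,
\[
\GR\le\frac{\sigma^2\eta\kappa T}{\mu^2}
\Big(1+\frac{\kappa T}2+\omega T+\frac{\omega^2T^2}3\Big).
\]
With $k=\kappa T$ and $\theta=\big(1+2k(1+k)^2e^{2k}\big)^{-1}$, we have
\[
\theta\,(1-\theta ke^{2k})\,\frac{\sigma^2\kappa^2T^3}3
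\le\liminf_{\mu\to\infty}\mu\GR\le\limsup_{\mu\to\infty}\mu\GR
\le\frac{\sigma^2\kappa^2T^3}3 .
\]
In particular, every limit point of $\GR/\GL$ as $\mu\to\infty$ equals
$\frac83k+O(k^2)$ for small $k$.
\end{theorem}

For large $\mu$, the LQR gain is thus of first order in the mean-reversion rate,
while the best immune gain is of second order.

\section{Conclusion}

Linear permanent impact does not exclude manipulation once an execution algorithm
reacts to prices and has a deadline. In the models considered here, this cannot be
cured by a better design: any algorithm that gains more than an explicit amount
over the best fixed schedule can be manipulated. Against a running average, our
bounds are sharp for large permanent impact and, with a constant rate, for long
horizons. For a reverting price, they are sharp for large permanent impact and
weak mean reversion.

We have not determined the exact immune gain when $T$ and $\mu$ are both finite.
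Our proofs also let the third party unwind after the deadline. The optimal gain
when he must be flat at $T$, or when the algorithm observes the order flow as well
as the price, is left open.

\section{Appendix}

\subsection{Proofs of Lemmas \ref{lemGain}, \ref{lemCrit} and \ref{lemLQR}}

\begin{proof}[Proof of Lemma \ref{lemGain}]
Project the speed as in \eqref{eqProj}:
$x_t=\E x_t+\sigma\int_0^t\xi(t,s)\,dW_s+x_t^\perp$. The integral stops at $t$
because $x$ is adapted, and $\xi\in L^2(\Delta)$ by Bessel's inequality.
Integrating in time gives $N(t,s)=-\int_s^t\xi(u,s)\,du$. Since $q_T=0$, we have
$N(T,s)=0$ for almost every $s$. Hence $N\in\mathcal N$.

Let $p^0_t=\sigma\int_0^t\varrho(t,s)\,dW_s$. Then
$C(x)=\E\int p^0x+\E\Q_0(q)$. The It\^o isometry and an integration by parts in
$t$ give
\[
\E\int_0^Tp_t^0x_t\,dt=-\sigma^2\iint_\Delta\varrho\,\partial_tN
=-\sigma^2\iint_\Delta\kappa_t\varrho(t,s)N(t,s).
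\]
The three components of $x$ are orthogonal to each other at any two dates, and so
are those of $q$. Therefore $\E\Q_0(q)$ splits into three terms, and the middle
one is $\sigma^2\int\Q_s(N(\cdot,s))\,ds$. We obtain
\begin{equation}\label{eqSplit}
C(x)=\Q_0(\E q)-\sigma^2\int_0^Tg_s(N(\cdot,s))\,ds+\E\Q_0(q^\perp).
\end{equation}
The first term is at least $C(x^{\det})$ and the last is nonnegative. This proves
the inequality. For $N\in\mathcal N$, the speed
$x^{\det}_t-\sigma\int_0^t\partial_tN(t,s)\,dW_s$ defines an algorithm that gives
equality. Finally, $\int g_s\,ds$ is a strictly concave, coercive quadratic
functional on $\mathcal N$ that does not couple different values of $s$. Its
unique maximizer maximizes $g_s$ for almost every $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemCrit}]
Write $\E^z$ for the expectation in the presence of a round trip $z$, and let
$I=\frac\mu\sigma\int_0^Tz\,dW$. By the Cameron--Martin formula,
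$\E^{\lambda z}q_t=\E[q_tD_\lambda]$ with
$D_\lambda=\exp(\lambda I-\lambda^2\E I^2/2)$. As $\lambda\to0$,
$(D_\lambda-D_{-\lambda})/(2\lambda)\to I$ in $L^2$. Since
$\sup_t\E q_t^2<\infty$, we get, uniformly in $t$,
\begin{equation}\label{eqResp}
\frac{\E^{\lambda z}q_t-\E^{-\lambda z}q_t}{2\lambda}\to\E[q_tI]=\mu(Nz)_t .
\end{equation}
For an affine algorithm this is an equality for every $\lambda\ne0$.

In (P), $S=S_0+\sigma W+\mu(Q-q+Z)$ and $\int z=\int Zz=0$. Hence
\begin{equation}\label{eqProfit}
\Pi(z)=\mu\langle z,\E^zq\rangle-\eta\|z\|^2 .
\end{equation}
By \eqref{eqResp},
$\lambda^{-2}\bar\Pi(\lambda z)\to\mu^2\langle z,Nz\rangle-\eta\|z\|^2$.

In (R), let $(\mathsf Rz)_t=\int_0^te^{-\kappa(t-s)}z_s\,ds$. Then
$\E^zS-S_0=\mu\mathsf Rz+\mu(\mathrm{Id}-\kappa\mathsf R)(Q-\E^zq)$, so that
\[
\lambda^{-2}\bar\Pi(\lambda z)\to
\mu^2\langle z-\kappa\mathsf R^*z,Nz\rangle
-\mu\langle\mathsf R^*z,z\rangle-\eta\|z\|^2 .
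\]
The map $z\mapsto\psi=\mathsf R^*z$ is a bijection from $L^2(0,\infty)$ onto
$H^1(0,\infty)$, with inverse $z=\kappa\psi-\psi'$. Moreover
\[
\langle\psi,z\rangle=\kappa\|\psi\|^2+\tfrac12\psi_0^2,\qquad
\|z\|^2=\|\psi'\|^2+\kappa^2\|\psi\|^2+\kappa\psi_0^2 .
\]
The limit is therefore the left side of \eqref{eqCritR} minus its right side.

Both limits are continuous quadratic forms on $L^2(0,\infty)$. Round trips are
dense in this space, because a position can be unwound at constant speed over an
arbitrarily long time. Immunity thus makes the form nonpositive everywhere. For an
affine algorithm the form equals $\bar\Pi$ on round trips, which gives the
converse.
\end{proof}

We record two facts about $g_s$, for $s>0$ and $n\in H^1_0(s,T)$. First,
integration by parts gives $\int n'y=\int\kappa ny$ and
$y_t=n(t)-\int_s^t\varrho(t,u)\kappa_un(u)\,du$. Hence
\begin{equation}\label{eqQ}
\Q_s(n)\le\int_s^T\big((\mu\kappa+\beta)n^2+\eta n'^2\big)\,dt
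\qquad\text{if }n\ge0 .
\end{equation}
Second, let $r_t=\varrho(t,s)-\mu y_t$. Then $r_s=1$ and $\mu n'=-r'-\kappa r$, so
\begin{equation}\label{eqR}
\mu n(t)=1-r_t-\int_s^t\kappa r,\qquad r_T+\int_s^T\kappa r=1 .
\end{equation}
We have $g_s(n)=\int(n'r-\eta n'^2-\beta n^2)$ and
$\mu\int n'r=\frac12-\frac12r_T^2-\int\kappa r^2$. Completing the squares with
\eqref{eqR} yields
\begin{equation}\label{eqSquares}
\mu g_s(n)=\frac12-\ell_s-\frac12(r_T-2\ell_s)^2-\int_s^T\kappa(r-\ell_s)^2
-\mu\int_s^T(\eta n'^2+\beta n^2).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lemLQR}]
By \eqref{eqSquares}, $0\le\mu\max g_s\le\frac12-\ell_s$. Fix $s$ and a small
$\delta$. Let $r$ be continuous, equal to $\ell_s$ on $[s+\delta,T-\delta]$ and
affine on the two end intervals, with $r_s=1$. Choose $r_T$ so that the second
relation in \eqref{eqR} holds. Then $r_T=2\ell_s+O(\delta)$. The first relation
defines $n\in H_0^1(s,T)$ with $\mu n$ independent of $\mu$, so the last term of
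\eqref{eqSquares} is $O(1/\mu)$. Letting $\mu\to\infty$ and then $\delta\to0$
shows that $\mu\max g_s\to\frac12-\ell_s$. Dominated convergence gives the limit
of $\mu\GL$.

By \eqref{eqSquares} again, the functions $r$ associated with $N^*$ satisfy
$\iint_\Delta\kappa(r-\ell_s)^2\to0$. For constant $\kappa$, the convergence of
$\mu N^*$ follows from \eqref{eqR}.
\end{proof}

\subsection{Proofs of Theorem \ref{thmPump} and Proposition \ref{propMPC}}

\begin{proof}[Proof of Theorem \ref{thmPump}]
Running the LQR feedback on a slippage path $p$ amounts to feeding the kernel
$N^*$ with the shocks inferred from its model, namely
$dp+\kappa p\,dt-\mu x\,dt$. These equal $\sigma\,dW+\mu z\,dt$ in (P) and (R). In
(F) they contain the extra term $\kappa p\,dt$.

Let $v$ and $\mu\alpha$ be the changes in $q$ and $S$ caused by $z$, and let
$M=\mu N^*$. Then
\begin{equation}\label{eqVolterra}
v=M(z+\kappa_1\alpha),\qquad \alpha_t=Z_t-v_t-\kappa_2\int_0^t\alpha ,
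\end{equation}
where $(\kappa_1,\kappa_2)$ is $(0,0)$ in (P), $(0,\kappa)$ in (R) and
$(\kappa,0)$ in (F). This linear Volterra system has a unique solution, which is
deterministic and linear in $z$. Hence
$\bar\Pi(z)=-\mu\langle z,\alpha\rangle-\eta\|z\|^2$ is quadratic in $z$.

(a) Take $z=z^\eps$. By Lemma~\ref{lemLQR}, $M\to M_\infty$ in operator norm. The
limiting Volterra system is invertible, so $\alpha$ converges in $L^2(0,T+\eps)$.
Thus $\bar\Pi(z)/\mu\to-\langle z,\alpha\rangle$, where $(v,\alpha)$ now solves
\eqref{eqVolterra} with $M_\infty$.

These functions vanish before $T-\eps$. Since $0\le M_\infty\le1$ and
$\int|z|=2$, Gronwall's lemma bounds them on $[T-\eps,T+\eps]$, uniformly in small
$\eps$. For $T-\eps<s<t<T$ we have $M_\infty(t,s)=\frac12+O(\eps)$. It follows
that $v=Z/2+O(\eps)$ on $(T-\eps,T)$, that $v=0$ after $T$, and that
$\alpha=Z-v+O(\eps)$ on the support of $z$. Therefore
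\[
-\langle z,\alpha\rangle=\frac12\int_{T-\eps}^TZz\,dt+O(\eps)=\frac14+O(\eps).
\]

(b) Fix $s$. Put $h=(T-s)/2$, $u=t-s-h\in[-h,h]$ and $\xi=-n'$. Let
$(\mathsf K\xi)(u)=\int_{-h}^he^{-\kappa|u-u'|}\xi(u')\,du'$. The maximizer of
$g_s$ is characterized by $\int\xi=0$ and
\begin{equation}\label{eqEuler}
e^{-\kappa(u+h)}+\mu\mathsf K\xi+2\eta\xi=\lambda
\end{equation}
for a constant $\lambda$. We have
$(\kappa^2-\partial_u^2)\mathsf K\xi=2\kappa\xi$, and
$(\kappa\pm\partial_u)\mathsf K\xi$ vanishes at $u=\pm h$. Applying
$\kappa^2-\partial_u^2$ to \eqref{eqEuler} gives
\[
\xi=d_0+d_1\cosh\omega u+d_2\sinh\omega u,\qquad
\kappa\lambda=2(\mu+\kappa\eta)d_0 .
\]
Put $C_1=\omega\sinh\omega h+\kappa\cosh\omega h$ and
$C_2=\omega\cosh\omega h+\kappa\sinh\omega h$. Applying $\kappa\pm\partial_u$ at
$u=\pm h$ gives
\begin{equation}\label{eqBC}
\eta(d_1C_1+d_2C_2)=\mu d_0,\qquad \kappa+\eta(d_1C_1-d_2C_2)=\mu d_0 .
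\end{equation}
With $C_0=\sinh(\omega h)/(\omega h)$ and $\int\xi=0$, we obtain
\begin{equation}\label{eqD}
d_2=\frac{\kappa}{2\eta C_2},\qquad
d_1=-\frac{\kappa}{2(\eta C_1+\mu C_0)},\qquad d_0=-C_0d_1 .
\end{equation}
Using $\eta\omega^2=\kappa(\mu+\kappa\eta)$ and $\kappa<\omega$,
\[
\int_s^TN^*(t,s)\,dt=\int_{-h}^hu\,\xi(u)\,du
=\frac1{\mu+\kappa\eta}\,\frac{\omega h-\tanh\omega h}{\omega+\kappa\tanh\omega h}
>\frac{h-1/\omega}{2(\mu+\kappa\eta)} .
\]
The average of $h$ over $s\in(0,T)$ is $T/4$. Under the stated condition, we get
\[
\langle1,N^*1\rangle>T\,\frac{T/4-1/\omega}{2(\mu+\kappa\eta)}\ge cT .
\]
The round trip with unit speed on $[0,T]$, unwound evenly over a time $L$, has
$\bar\Pi=\mu^2\langle1,N^*1\rangle-\eta T-\eta T^2/L$. This is positive for large
$L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propMPC}]
The schedule $x^{\det}$ solves \eqref{eqEuler} with $h=T/2$ and without the
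exponential term. The isolated term $\kappa$ then disappears from \eqref{eqBC}, so
$d_2=0$ and $\eta d_1C_1=\mu d_0$. Thus $d_0$ and $d_1$ have the same sign, which
is positive because $\int x^{\det}=Q$. By linearity,
\begin{equation}\label{eqDet}
x^{\det}\ge\delta Q\quad\text{on }[0,T],\text{ for some }\delta>0
\text{ independent of }Q .
\end{equation}
The plan at time $t$ for the date $u$ is
$x_u^{\det}+\sigma\int_0^t\xi^*(u,s)\,dW_s$, where $\xi^*=-\partial_tN^*$. By
\eqref{eqD}, $\xi^*$ is smooth on the closure of $\Delta$ and does not depend on
$Q$. Integration by parts bounds the stochastic integral by a constant times
$\sup_{[0,T]}|W|$. So there is $\delta'>0$, independent of $Q$, such that every
buy-only correction agrees with the LQR outside the event
$\mathcal E=\{\sup_{[0,T]}|W|\ge\delta'Q\}$.

Let $q^*$ be the outstanding quantity of the LQR. A buy-only correction has
$0\le q\le Q$, so its kernel satisfies
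\[
\sigma^2\|N-N^*\|_{L^2(\Delta)}^2\le\E\|q-q^*\|^2
\le2\,\E\big[(Q^2T+\|q^*\|^2)\mathbf 1_{\mathcal E}\big].
\]
By the Cauchy--Schwarz inequality, the right side is
$O(Q^2\,\mathbb P(\mathcal E)^{1/2})$, which tends to $0$ as $Q\to\infty$. By
Lemma~\ref{lemCrit}, $N^*$ strictly violates \eqref{eqCritP} or \eqref{eqCritR} at
some test function. For large $Q$, so does $N$, and the same lemma concludes.
\end{proof}

\subsection{Proofs of Theorem \ref{thmMain}, Corollary \ref{corVWAP} and
Proposition \ref{propPlus}}

\begin{proof}[Proof of Theorem \ref{thmMain} and Corollary \ref{corVWAP}]
Choose $s_0\in[0,T]$ such that $\eta\kappa\ge\mu/2$ on $(0,s_0)$ and
$\eta\kappa\le\mu/2$ on $(s_0,T)$. Let $K$ be a primitive of $\kappa$ and let $V$
be a Brownian motion. Define the random speed
\[
Y_t=\kappa_te^{-K_t}\,V\big(e^{2K_t}/\kappa_t\big)\,\mathbf 1_{\{s_0<t<T\}} .
\]
The time change is increasing by (K). Hence
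$\E[Y_tY_s]=\kappa_t\varrho(t,s)$ for $s_0<s\le t<T$, and in particular
$\E\|Y\|^2=\int_{s_0}^T\kappa<\infty$. Let $N$ be the kernel of an immune
algorithm. Apply \eqref{eqCritP} to each path of $Y$ and take expectations. Since
$\Q_s\ge0$,
\[
\int_{s_0}^Tg_s(N(\cdot,s))\,ds
\le\int_{s_0}^T\!\!\int_s^T\kappa_t\varrho(t,s)N(t,s)\,dt\,ds
=\E\langle Y,NY\rangle\le c\int_{s_0}^T\kappa_t\,dt .
\]
For $s<s_0$ we use $g_s\le1/(2\mu)$, from \eqref{eqSquares}. Lemma~\ref{lemGain}
now gives $G\le\bar G$.

We turn to sharpness. Fix $\eps\in(0,1)$, $L\ge1$, and a smooth $\phi\ge0$ with
support in $(1,1+\eps)$ and integral $1$. Put $s_1=L\eta/\mu$ and
$s_2=T/(1+\eps)$. For $\mu$ large enough that $s_1<s_2$, let
\begin{equation}\label{eqBump}
N(t,s)=\frac cs\,\phi(t/s)\,\mathbf 1_{[s_1,s_2]}(s).
\end{equation}
This kernel is nonnegative and belongs to $\mathcal N$. It satisfies
$\int N(t,s)\,dt\le c$ and $\int N(t,s)\,ds\le c\int\phi(u)u^{-1}du\le c$. By
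Schur's test its operator norm is at most $c$, so the affine algorithm with kernel
$N$ and mean speed $x^{\det}$ is immune.

On the support of $N$ we have
$\kappa_t\varrho(t,s)\ge e^{-a\eps}\kappa_{(1+\eps)s}$ and $\kappa_t\le a/s$. By
\eqref{eqQ},
\[
\Q_s(N(\cdot,s))\le C_\eps\,c^2
\Big(\frac\mu{s^2}+\frac\eta{s^3}+\frac\beta s\Big),
\]
where $C_\eps$ depends only on $\phi$ and $a$. Note that $c\mu/s_1=1/L$ and
$c\eta/s_1^2=1/L^2$. Integrating over $s$ gives
\[
\frac{G}{\sigma^2c}\ge\frac{e^{-a\eps}}{1+\eps}\int_{(1+\eps)s_1}^T\kappa_t\,dt
-C_\eps\Big(\frac2L+\beta c\log\frac T{s_1}\Big).
\]
The term containing $\beta$ tends to $0$ as $\mu\to\infty$. We compare the
integral with $I_\mu=\bar G/(\sigma^2c)=\int_0^T\min(\kappa_t,\mu/(2\eta))\,dt$.
If $\int_0^T\kappa<\infty$, both tend to $\int_0^T\kappa>0$. Otherwise
$I_\mu\to\infty$ and the integral is at least $I_\mu-L$. In both cases, letting
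$\mu\to\infty$, then $L\to\infty$, then $\eps\to0$ proves that
$\liminf\GP/\bar G\ge1$.

The corollary follows by evaluating $\bar G$ for $\kappa_t=1/t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propPlus}]
Fix $\mu$. Let $N$ be the kernel \eqref{eqBump}, and let $\xi=-\partial_tN$.
Define
\[
\tau=\inf\{t:|\tW_t|\ge\delta'Q\},\qquad
x_t=x_t^{\det}+\sigma\int_0^{t\wedge\tau}\xi(t,s)\,d\tW_s .
\]
By the stochastic Fubini theorem,
$q_t=q_t^{\det}+\sigma\int_0^{t\wedge\tau}N(t,s)\,d\tW_s$, so $q_T=0$. The
supremum and the total variation of $\xi(t,\cdot)$ are bounded uniformly in $t$.
Integration by parts and \eqref{eqDet} therefore give $x\ge0$ for a small
$\delta'$ independent of $Q$.

In the presence of a round trip $z$,
\[
\E^zq_t=q_t^{\det}+\mu\int_0^tN(t,s)z_s\,\mathbb P^z(\tau>s)\,ds .
\]
Since $N\ge0$ has norm at most $c$, \eqref{eqProfit} gives
$\bar\Pi(z)\le\mu^2\langle|z|,N|z|\rangle-\eta\|z\|^2\le0$. The algorithm is thus
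immune.

When $z=0$, the process $x-x^{\det}$ is centered, so the gain is a continuous
functional of it that does not involve $Q$. As $Q\to\infty$, this process
converges in $L^2(dt\otimes\mathbb P)$ to its unstopped version. The gain
therefore converges to that of the affine algorithm with kernel $N$. We conclude
as in the previous proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thmLong} and Corollary \ref{corFree}}

Let $\mathcal H=H_0^1(0,\infty)$. Define $\Q$ and $g$ on $\mathcal H$ by the
formulas for $\Q_0$ and $g_0$ with $T=\infty$. Then $g$ is continuous and concave.
For $n\in H_0^1(s,T)$ extended by zero, $g_s(n)=g(n(s+\cdot))$.

\begin{proof}[Proof of Theorem \ref{thmLong}]
\emph{Spectral form.} The cosine transform
$f_n(\nu)=\int_0^\infty n(t)\cos(\nu t)\,dt$ maps $\mathcal H$ bijectively onto
the even functions $f$ with $[(1+\nu^2)f^2]<\infty$ and $[f]=0$. The last
condition expresses $n(0)=0$. We have $\|n\|^2=[f_n^2]$ and
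$\|n'\|^2=[\nu^2f_n^2]$. From $[\Lambda\cos(\nu u)]=\kappa e^{-\kappa|u|}$ we get
\[
[\Lambda f_n]=\int_0^\infty\kappa e^{-\kappa t}n(t)\,dt,\qquad
[\Lambda f_n^2]=\frac\kappa2\int_0^\infty\!\!\int_0^\infty
\big(e^{-\kappa|t-s|}+e^{-\kappa(t+s)}\big)n(t)n(s)\,dt\,ds .
\]
Consequently
\[
\int n'y=\kappa\|n\|^2-\frac{\kappa^2}2\iint e^{-\kappa|t-s|}n(t)n(s)
=\kappa[(1-\Lambda)f_n^2]+\frac12[\Lambda f_n]^2 ,
\]
and $g(n)=[\Lambda f_n]-\frac\mu2[\Lambda f_n]^2-[wf_n^2]$.

\emph{Existence of $A$ and $B$.} For $0\le B\le A\le1$,
\[
-\frac1{2\eta(\kappa^2+\nu^2)}\le f_{A,B}\le\min\Big(c,\frac1{2\eta\nu^2}\Big).
\]
Hence $[(1+\nu^2)f_{A,B}^2]<\infty$, and $[f_{A,B}]$ and $[\Lambda f_{A,B}]$ are
continuous in $(A,B)$. For $A>0$, the function $B\mapsto[f_{A,B}]$ is strictly
decreasing, positive at $0$ and negative at $A$. It has a unique zero
$B(A)\in(0,A)$, which is continuous in $A$. For $f=f_{A,B(A)}$ we have
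$A[\Lambda f]=[(A\Lambda-B)f]>0$, because $f$ has the sign of $A\Lambda-B$. So
$A+\mu[\Lambda f]$ exceeds $1$ at $A=1$. It tends to $0$ as $A\to0$, and therefore
equals $1$ at some $A\in(0,1)$. Let $n_*\in\mathcal H$ be the function whose
transform is the resulting $f$.

\emph{Optimality.} For real $m$ we have
$m-\frac\mu2m^2\le Am+\frac{(1-A)^2}{2\mu}$, with equality when $A+\mu m=1$. Since
$[f_n]=0$, every $n\in\mathcal H$ satisfies
\[
g(n)\le\frac{(1-A)^2}{2\mu}+\big[(A\Lambda-B)f_n-wf_n^2\big],
\]
with equality for $n_*$. Under the constraint $f_n\le c$, the integrand is
maximized pointwise by $f_{A,B}$. Thus
\begin{equation}\label{eqGamma}
\Gamma=g(n_*)=\max\{g(n):n\in\mathcal H,\ f_n\le c\}.
\end{equation}

\emph{Upper bound.} Let $N$ be the kernel of an immune algorithm, extended by zero
for $t>T$. Put $n(u)=T^{-1}\int_0^TN(s+u,s)\,ds$, which belongs to $\mathcal H$.
Adding the inequalities \eqref{eqCritP} for $z=\cos\nu t$ and $z=\sin\nu t$ gives
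$f_n(\nu)\le c$. Lemma~\ref{lemGain} and Jensen's inequality then yield
$G\le\sigma^2Tg(n)\le\sigma^2\Gamma T$.

\emph{Lower bound.} Let $n_L(t)=(1-t/L)_+\,n_*(t)$. Then $n_L\to n_*$ in
$\mathcal H$ as $L\to\infty$. The transform $f_{n_L}$ is the convolution of $f$
with a Fej\'er kernel, which is a probability density, so $f_{n_L}\le c$. Put
$\chi(t)=\min(1,T-t)$ on $[0,T]$ and $N(t,s)=\chi(t)\chi(s)n_L(t-s)$. Then
$N\in\mathcal N$, and
\[
\langle z,Nz\rangle=\frac1{2\pi}\int_{\mathbb R}f_{n_L}(\nu)
\Big|\int_0^Te^{i\nu t}\chi(t)z_t\,dt\Big|^2d\nu\le c\|z\|^2 .
\]
The associated affine algorithm is immune. We have $g_s(N(\cdot,s))=g(n_L)$ for
$s\le T-L-1$. For the remaining $s$, this quantity is bounded uniformly in $s$ and
$T$. Hence $\liminf_T\GP/T\ge\sigma^2g(n_L)$, and we let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corFree}]
The last two steps above, without the constraint, show that
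$\GL/T\to\sigma^2\sup_{\mathcal H}g$. We compute the supremum by the classical
Wiener--Hopf factorization. Let $\hat n$ be the Laplace transform of $n$, and put
\[
F(\lambda)=\sqrt\eta\;\frac{\lambda^2+\Omega\lambda+\kappa\gamma}{\lambda+\kappa}.
\]
Then $|F(i\nu)|^2=w(\nu)$ and $F(\kappa)=\sqrt\eta\,\Theta/2$. For
$n\in\mathcal H$, the product $F\hat n$ is the Laplace transform of some
$m\in L^2(0,\infty)$. By Plancherel's theorem,
$\Q(n)=\frac1{2\pi}\int w(\nu)|\hat n(i\nu)|^2d\nu=\|m\|^2$. With
$m_0(t)=\kappa e^{-\kappa t}/(2F(\kappa))$, we have $\|m_0\|^2=\Gamma_0$ and
\[
g(n)=\kappa\hat n(\kappa)-\|m\|^2=\Gamma_0-\|m-m_0\|^2 .
\]
So $g\le\Gamma_0$, with equality exactly when $\hat n$ equals
\[
\hat n_0(\lambda)=\frac{\kappa}{\eta\Theta\,(\lambda^2+\Omega\lambda+\kappa\gamma)} .
\]

If $\beta>0$, the denominator has two distinct negative roots. Then
$n_0\in\mathcal H$ and $n_0\ge0$, so
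$\max f_{n_0}=\hat n_0(0)=1/(\eta\gamma\Theta)$. Since the maximum in
\eqref{eqGamma} is attained, $\Gamma=\Gamma_0$ if and only if
$1/(\eta\gamma\Theta)\le c$. This is the stated condition.

If $\beta=0$, the stated condition fails. In this case $\hat n_0$ has a pole at
$0$, so no element of $\mathcal H$ attains $\Gamma_0$, and $\Gamma<\Gamma_0$. The
supremum is still $\Gamma_0$. Indeed $\hat n_0(\lambda)\lambda/(\lambda+\delta)$
is the transform of an element of $\mathcal H$, for which $m\to m_0$ as
$\delta\to0$.

Finally, if $\Gamma<\Gamma_0$, then $\GL>\GP$ for large $T$, so the LQR is not
immune.
\end{proof}

\subsection{Proof of Theorem \ref{thmRes}}

\emph{Upper bound.} Let $V$ be a Brownian motion. On $[0,T]$, define
\[
\zeta_t=e^{-\kappa t}\,V\big(\kappa(1+\kappa t)e^{2\kappa t}\big),\qquad
\psi_t=\int_0^t\zeta_u\,du ,
\]
and put $\psi_t=\psi_Te^{-\omega(t-T)}$ for $t>T$. For $s\le t\le T$,
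\[
\E[\zeta_t\zeta_s]=\kappa(1+\kappa s)e^{-\kappa(t-s)},\qquad
\E[\zeta_t\psi_s]=\kappa s\,e^{-\kappa(t-s)},\qquad \E\psi_t^2=\kappa t^2 .
\]
Hence $\E[\psi'_t(\psi'_s-\kappa\psi_s)]=\kappa\varrho(t,s)$. Apply
\eqref{eqCritR} to each path of $\psi$ and take expectations. With
Lemma~\ref{lemGain} and $\Q_s\ge0$, every immune algorithm satisfies
\[
\frac G{\sigma^2}\le\iint_\Delta\kappa\varrho N
\le c\,\E\Big[\int_0^T(\zeta^2+\omega^2\psi^2)\,dt+\omega\psi_T^2\Big]
=c\kappa T\Big(1+\frac{\kappa T}2+\frac{\omega^2T^2}3+\omega T\Big).
\]
Since $\eta\omega^2/\mu\to\kappa$, the bound on $\limsup\mu\GR$ follows.

\emph{Lower bound.} For $\eps>0$, let
\[
h_\eps(u)=\frac{e^{\kappa u}-e^{-u/\eps}}{1+\kappa\eps},\qquad
N(t,s)=\frac{2\theta\kappa}\mu\,(T-t)\,h_\eps(t-s).
\]
Then $N\in\mathcal N$ and $N\ge0$. We check \eqref{eqCritR}, with norms taken over
$[0,T]$. Given $\psi$, put $z=\kappa\psi-\psi'$ and
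\[
\varphi_t=\int_0^te^{\kappa(t-s)}z_s\,ds=e^{\kappa t}\psi_0-\psi_t,\qquad
m_t=\int_0^th_\eps(t-s)z_s\,ds .
\]
We have $\eps m'+m=\varphi$ and $m_0=0$, which gives $\|m\|\le\|\varphi\|$.
Integration by parts gives
\[
\int_0^T2(T-t)\,m\varphi'\,dt
=\int_0^T\big(m^2+2\eps mm'-2\eps(T-t)m'^2\big)\,dt\le\|\varphi\|^2 .
\]
Let $b=e^k\sqrt T|\psi_0|$, so that $\|\varphi\|\le\|\psi\|+b$. Since
$-\psi'=\varphi'-\kappa e^{\kappa t}\psi_0$,
\begin{align*}
\mu\langle-\psi',Nz\rangle
&\le\theta\kappa\big(\|\varphi\|^2+2kb\|\varphi\|\big)
\le\theta\kappa\big(\|\psi\|+(1+k)b\big)^2\\
&\le\theta\big(1+2k(1+k)^2e^{2k}\big)\big(\kappa\|\psi\|^2+\tfrac12\psi_0^2\big)
=\kappa\|\psi\|^2+\tfrac12\psi_0^2 ,
\end{align*}
where the second line uses the Cauchy--Schwarz inequality. As
$\mu\kappa\le\eta\omega^2$, this implies \eqref{eqCritR}. The affine algorithm
with kernel $N$ and mean speed $x^{\det}$ is therefore immune in (R).

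The kernel $M=\mu N$ does not depend on $\mu$. By \eqref{eqQ},
\[
\liminf_{\mu\to\infty}\frac{\mu\GR}{\sigma^2}
\ge\iint_\Delta\kappa\,(\varrho M-M^2).
\]
As $\eps\to0$, $M$ converges boundedly to $2\theta\kappa(T-t)e^{\kappa(t-s)}$. The
limit of the right side is then at least
\[
2\theta\kappa^2\int_0^Tt(T-t)\,dt-4\theta^2\kappa^3e^{2k}\int_0^Tt(T-t)^2\,dt
=\theta\,(1-\theta ke^{2k})\,\frac{\kappa^2T^3}3 .
\]

Finally, $\theta=1+O(k)$, and Lemma~\ref{lemLQR} gives
\[
\lim_{\mu\to\infty}\mu\GL
=\frac{\sigma^2}\kappa\Big(\frac k2-\log\Big(1+\frac k2\Big)\Big)
=\frac{\sigma^2\kappa T^2}8\,\big(1+O(k)\big).
\]
Taking the ratio completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ASS} A.~Alfonsi, A.~Schied and A.~Slynko. Order book resilience, price
manipulation, and the positive portfolio problem. \emph{SIAM Journal on Financial
Mathematics}, 3:511--533, 2012.

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio
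transactions. \emph{Journal of Risk}, 3:5--40, 2001.

\bibitem{BBDN} C.~Bellani, D.~Brigo, A.~Done and E.~Neuman. Static vs adaptive
strategies for optimal execution with signals. arXiv:1811.11265, 2018.

\bibitem{BL} D.~Bertsimas and A.~W. Lo. Optimal control of execution costs.
\emph{Journal of Financial Markets}, 1:1--50, 1998.

\bibitem{BP} M.~K. Brunnermeier and L.~H. Pedersen. Predatory trading.
\emph{Journal of Finance}, 60:1825--1863, 2005.

\bibitem{CLV} B.~I. Carlin, M.~S. Lobo and S.~Viswanathan. Episodic liquidity
crises: cooperative and predatory trading. \emph{Journal of Finance},
62:2235--2274, 2007.

\bibitem{CPR} S.~Clinet, J.-F. Perreton and S.~Reydellet. Optimal trading: a model
predictive control approach. arXiv:2110.11008, 2021.

\bibitem{FSU} A.~Fruth, T.~Sch\"oneborn and M.~Urusov. Optimal trade execution and
price manipulation in order books with time-varying liquidity. \emph{Mathematical
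Finance}, 24:651--695, 2014.

\bibitem{Gat} J.~Gatheral. No-dynamic-arbitrage and market impact.
\emph{Quantitative Finance}, 10:749--759, 2010.

\bibitem{GS} J.~Gatheral and A.~Schied. Optimal trade execution under geometric
Brownian motion in the Almgren and Chriss framework. \emph{International Journal
of Theoretical and Applied Finance}, 14:353--368, 2011.

\bibitem{Hart} O.~D. Hart. On the profitability of speculation. \emph{Quarterly
Journal of Economics}, 91:579--597, 1977.

\bibitem{HS} G.~Huberman and W.~Stanzl. Price manipulation and quasi-arbitrage.
\emph{Econometrica}, 72:1247--1275, 2004.

\bibitem{Jar} R.~A. Jarrow. Market manipulation, bubbles, corners, and short
squeezes. \emph{Journal of Financial and Quantitative Analysis}, 27:311--336,
1992.

\bibitem{KS} P.~Kumar and D.~J. Seppi. Futures manipulation with ``cash
settlement''. \emph{Journal of Finance}, 47:1485--1502, 1992.

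\bibitem{LN} C.-A. Lehalle and E.~Neuman. Incorporating signals into optimal
trading. \emph{Finance and Stochastics}, 23:275--311, 2019.

\bibitem{MPV} C.~C. Moallemi, B.~Park and B.~Van Roy. Strategic execution in the
presence of an uninformed arbitrageur. \emph{Journal of Financial Markets},
15:361--391, 2012.

\bibitem{NR} F.~Nicolai and S.~Risteska. Dynamic arbitrage from price-based risk
constraints. Working paper (cited from memory).

\bibitem{OW} A.~A. Obizhaeva and J.~Wang. Optimal trading strategy and
supply/demand dynamics. \emph{Journal of Financial Markets}, 16:1--32, 2013.

\bibitem{Oha} Y.~Ohashi. Price manipulation with positive feedback traders.
Working paper, 2011.

\bibitem{PLE} G.~Palmari, F.~Lillo and Z.~Eisler. Optimal execution with
deterministically time varying liquidity: well posedness and price manipulation.
arXiv:2410.04867, 2024.

\bibitem{SS} T.~Sch\"oneborn and A.~Schied. Liquidation in the face of adversity:
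stealth vs.\ sunshine trading. Working paper, 2009.

\end{thebibliography}

\end{document}
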